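\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bG}{\mathbf G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\sE}{\mathsf E}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Determining networks with cycles and congestion costs of quadratic mean field games, up to covering, from a single gate}
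\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}\smallskip
We study a mean field game (MFG) with quadratic Hamiltonian on an unknown finite network with unknown road widths and hidden exits. Small tolls and densities are prescribed at one vertex, and the net flow through that vertex is recorded for a fixed, arbitrarily short time. The running cost is local, analytic in the density, and nonconstant in the density at almost every point. We prove that these data determine the network, its exits and the congestion part of the cost up to covering, that is, up to merging or splitting roads that play the same role in the game. No condition is imposed on cycles or edge lengths. For such costs that either vanish at zero density or are almost everywhere non-affine in the density, the classification is complete: two games give the same data if and only if they cover a common game. The interaction is essential. With zero cost, every network with commensurable lengths gives the same data as a single road of varying width.

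\section{Introduction}
\subsection{Background and problem setup}

Mean field games \cite{LL,HMC} describe equilibria of large populations of rational agents. Their inverse problems ask what an outside observer can learn about the game. Running costs and Hamiltonians have been recovered in several settings \cite{LMZ,LLZ,book}, interior anomalies are studied in \cite{LiuLo}, and partial boundary data are treated numerically in \cite{Chow}. Ding, Liu and Zheng \cite{DLZ}, with traffic as a motivating example, posed the problem of finding the internal topology of the state space together with the running cost from part of the boundary. Their state space is a Euclidean domain with an absorbing obstacle, which they identify from the first linearization by unique continuation.

Traffic moves on networks, where this approach is not available. Eigenfunctions may be supported on cycles, unique continuation fails, and linearized data do not determine the topology. We show that the interaction between agents supplies the missing information.

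A \emph{network} is a compact connected metric graph $G$ with finitely many edges. Each edge $e$ has a length $\ell_e>0$ and a width $w_e>0$, and we integrate against $d\mu=w_e\,dx$. One vertex $o$ is the \emph{gate}. A possibly empty set $D$ of other vertices, each of degree one, is the set of \emph{exits}. It plays the part of the obstacle in \cite{DLZ}. All remaining vertices, including dead ends, are \emph{junctions}. At a vertex $p$ we put
\[
\partial_pU=\sum_{e\ni p}w_e\,\partial_eU(p),
\]
where $\partial_e$ is the derivative pointing into $e$. We identify networks that differ by subdivision of edges, so we may assume that each edge has two distinct ends.

Fix $T>0$. The value function $v$ and the density $\rho$ satisfy
\begin{equation}\label{mfg}
\begin{cases}
-v_t-v_{xx}+\frac12v_x^2=K(x,\rho) &\text{on the edges},\ 0<t<T,\\[2pt]
\rho_t-\rho_{xx}-(\rho v_x)_x=0 &\text{on the edges},\ 0<t<T,\\[2pt]
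v,\rho\ \text{continuous},\quad \partial_pv=\partial_p\rho=0&\text{at each junction }p,\\[2pt]
v=0,\quad\rho=0&\text{on }D,\\[2pt]
v=f(t),\quad \rho=g(t)&\text{at }o,\\[2pt]
\rho(\cdot,0)=0,\quad v(\cdot,T)=0&\text{on }G.
\end{cases}
\end{equation}
Systems of this kind are derived in \cite{CM,ADLT}. An agent at a junction enters each adjacent road with probability proportional to its width. The observer sets the toll $f$ for leaving through the gate and the density $g\ge0$ there, and records only the net outflow
\begin{equation}\label{Lambda}
\Lambda_{\cG}(f,g)=\partial_o\rho+g\,\partial_ov\qquad\text{on }(0,T).
\end{equation}
Here $\cG=(G,w,o,D,K)$ is the \emph{game}, all of which is unknown. The inverse problem is
\[
\Lambda_{\cG}\longrightarrow (G,w,D,K).
\]

There is an evident obstruction. Two parallel roads of equal length and cost behave like one road whose width is the sum of theirs. More generally, the data do not change under a \emph{covering} (Definition \ref{def:cover}), which merges roads, adds their widths and preserves the turning probabilities. The question is whether anything else is invisible.

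Throughout, $K$ is analytic in $\rho$ with bounded measurable coefficients. It is \emph{interacting} if $K(x,\cdot)$ is nonconstant for almost every $x$. The class $\mathcal A$ consists of the interacting costs with $K(x,0)=0$. The class $\mathcal B$ consists of the costs for which $K(x,\cdot)$ is non-affine for almost every $x$. Our results hold for every $T>0$.

\medskip
\emph{(i) Simultaneous recovery of the network and the congestion cost}
\begin{itemize}
\item If two games with interacting costs have the same data, then they cover a common game once each cost is replaced by its congestion part $K(x,\rho)-K(x,0)$ (Theorem \ref{thm:A}).
\item If $K=0$ and the lengths are commensurable, then the data coincide with those of a single road of piecewise constant width (Proposition \ref{prop:linear}).
\end{itemize}

\emph{(ii) Simultaneous recovery of the network and the full running cost}
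\begin{itemize}
\item Two games with costs in $\mathcal A\cup\mathcal B$ have the same data if and only if they cover a common game (Theorem \ref{thm:B}).
\item Among games with such costs and unit widths, a game that covers no smaller game is determined up to isomorphism. Every tree is determined among trees, whatever its symmetries (Corollary \ref{cor}).
\end{itemize}

\subsection{Technical developments and discussion}

For linear equations on metric graphs, a tree and its potential can be recovered from data at all leaves, or all but one \cite{Bel,AK}. Graphs with cycles can be recovered from the spectrum of the Laplacian under rational independence conditions on the lengths \cite{GS,KN}. In general uniqueness fails. Different graphs have the same scattering data \cite{KS,Kur}, and part of the spectrum may be invisible from the vertices \cite{KR}. For commensurable lengths, the procedure of \cite{comm} lists the graphs that share a given boundary response. The uniqueness theorem for discrete graphs in \cite{BILL} needs a two-points condition on the observed vertices. The closest nonlinear work is \cite{ALLNO}, on semilinear wave equations on trees. We know of no earlier result that identifies arbitrary networks from one vertex up to an explicit geometric equivalence.

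We use high order linearization \cite{KLU,LLLS}, as does \cite{DLZ}, after the Hopf--Cole transformation for quadratic games \cite{Gue}. Usually the first order determines the geometry and each later order determines one Taylor coefficient. Here the geometry is still unknown after the first order, and we use all orders together. The proof has three parts.

First, the multilinear responses are meromorphic in the time frequencies. Their residues span a space $W$ of eigenfunctions on the disjoint union of the two networks. These eigenfunctions may be invisible to the linearized problem, but they can be fed back as inputs (Lemma \ref{lem:subst}). This use of residues is modelled on the reduction formula of quantum field theory \cite{LSZ}.

Second, we extract from $W$ a space that is closed under products. The difficulty is that time frequencies must add up exactly in every interaction. We work at wave numbers $\xi\to\infty$ for which all phases $e^{i\xi\ell_e}$ return to $1$, and we detune the interacting waves by amounts of order $\sqrt\xi$. The curvature of the dispersion relation then absorbs any prescribed mismatch of frequencies, so the constraint disappears in the limit. The description by directed waves and the recurrence of phases are familiar from \cite{KoS,BG}.

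Third, the limiting space turns out to be the space of all functions on a common quotient of the two networks. Our coverings are a weighted form of the harmonic morphisms of \cite{Ura,BN}. The outcome has a combinatorial analogue, which we do not use: counts of trees in a graph, unlike counts of walks, determine it up to colour refinement \cite{Dvo,DGR}.

We prove no stability estimate. For interacting costs outside $\mathcal A\cup\mathcal B$, such as $V(x)+\rho$ with unknown $V$, we recover the network and the congestion part up to covering, but we do not prove that $V$ is determined.

Section \ref{sec:wp} treats the forward problem and the two sources of non-uniqueness. Section \ref{sec:lin} contains the linearization and the spectral lemmas. Sections \ref{sec:A} and \ref{sec:B} prove the recovery results.

\section{Well-posedness analysis for the MFG system on a network}\label{sec:wp}

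\begin{defn}[Admissible classes]
A \emph{running cost} is a series $K(x,\rho)=\sum_{r\ge0}K^{(r)}(x)\rho^r/r!$ with real $K^{(r)}\in L^\infty(G)$ that converges in $L^\infty(G)$ for every $\rho\in\C$.
\begin{itemize}
\item[(i)] $K$ is \emph{interacting} if for almost every $x$ there is $r\ge1$ with $K^{(r)}(x)\ne0$.
\item[(ii)] $K\in\mathcal A$ if $K$ is interacting and $K^{(0)}=0$.
\item[(iii)] $K\in\mathcal B$ if for almost every $x$ there is $r\ge2$ with $K^{(r)}(x)\ne0$.
\end{itemize}
\end{defn}

\begin{defn}[Coverings]\label{def:cover}
The game $\cG$ \emph{covers} $\bar\cG$ if, after subdividing edges, there is a continuous map $\pi:G\to\bar G$ with the following properties.
\begin{itemize}
\item[(i)] It maps each edge isometrically onto an edge, the gate to the gate, exits to exits and junctions to junctions.
\item[(ii)] $\bar w_{\bar e}=\sum_{\pi(e)=\bar e}w_e$ for every edge $\bar e$ of $\bar G$.
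\item[(iii)] For each junction $p$ there is $m_p>0$ such that $\sum_{e\ni p,\ \pi(e)=\bar e}w_e=m_p\bar w_{\bar e}$ for every edge $\bar e$ at $\pi(p)$.
\item[(iv)] $K(x,\cdot)=\bar K(\pi(x),\cdot)$ for almost every $x$.
\end{itemize}
A bijective covering is an \emph{isomorphism}. A game is \emph{reduced} if every covering defined on it is an isomorphism.
\end{defn}

Let $\mathcal D$ be the space of continuous functions on $G$ that are $H^2$ on each edge and satisfy $\partial_pU=0$ at the junctions. Let $H^1_0$ be the space of continuous, edgewise $H^1$ functions that vanish on $D\cup\{o\}$. On $\mathcal D\cap H_0^1$ define
\[
L=-\partial_x^2+q,\qquad q=\tfrac12K^{(0)},\qquad L_0=-\partial_x^2 .
\]
Both operators are self-adjoint in $L^2(G,\mu)$, with compact resolvent and form domain $H_0^1$; see \cite{BK}. For $\Re k>0$, let $\omega_k\in\mathcal D$ solve
\[
\omega_k''=k^2\omega_k,\qquad \omega_k(o)=1,\qquad \omega_k|_D=0,
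\]
and put $\omega=\omega_1$. For $k>0$ the maximum principle gives $\omega_k>0$ on $G\setminus D$. Finally, set
\[
Y=H^1(0,T;L^2(G))\cap L^2(0,T;\mathcal D)\subset C([0,T];H^1(G)).
\]

The substitution $\phi=e^{-v/2}$, $\psi=\rho/\phi$ turns \eqref{mfg} into the case $c=1$, $\alpha=e^{-f/2}-1$, $\beta=ge^{f/2}$ of
\begin{equation}\label{HC}
\begin{cases}
\psi_t-\psi_{xx}+\frac12K(x,\phi\psi)\psi=0,\qquad -\phi_t-\phi_{xx}+\frac12K(x,\phi\psi)\phi=0,\\[2pt]
(\phi,\psi)=(c+\alpha,\beta)\ \text{at }o,\qquad (\phi,\psi)=(c,0)\ \text{on }D,\\[2pt]
\psi(\cdot,0)=0,\qquad\phi(\cdot,T)=c,\qquad \phi,\psi\in Y.
\end{cases}
\end{equation}
The outflow \eqref{Lambda} becomes
\[
J(c,\alpha,\beta)=(c+\alpha)\,\partial_o\psi-\beta\,\partial_o\phi .
\]
For $\alpha=\beta=0$ there is a solution $(\phi,\psi)=(c\phi_0,0)$, where $\phi_0$ solves a linear backward equation and $\phi_0\ge e^{-T\|q\|_\infty}$.

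\begin{thm}\label{thm:wp}
Let $K$ be a running cost. There is $\delta>0$ such that, for complex $|c|<2$ and $\alpha,\beta\in H_0^1(0,T)$ of norm less than $\delta$, system \eqref{HC} has a unique solution near $(c\phi_0,0)$ in $Y^2$. This solution and $J\in L^2(0,T)$ are holomorphic in $(c,\alpha,\beta)$. For small real $f,g\in H^1_0(0,T)$ with $g\geq 0$, it gives a real solution $(v,\rho)\in Y^2$ of \eqref{mfg} with $\rho\ge0$.
\end{thm}

\begin{proof}
Take a smooth $\chi$ that equals $1$ near $o$ and vanishes near the other vertices. Write $\psi=\beta\chi+\tilde\psi$ and $\phi=c+\alpha\chi+\tilde\phi$, so that $\tilde\psi,\tilde\phi$ have homogeneous data. Since $Y$ embeds in $C(G\times[0,T])$, the equations define a holomorphic map into $L^2(G\times(0,T))^2$. Its derivative in $(\tilde\psi,\tilde\phi)$ at the base solution is
\[
(\dot\psi,\dot\phi)\mapsto\Big((\partial_t+L)\dot\psi,\ (-\partial_t+L)\dot\phi+\tfrac12K^{(1)}c^2\phi_0^2\dot\psi\Big).
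\]
This map is triangular, and maximal $L^2$ regularity makes it invertible, uniformly for $|c|\le2$. The implicit function theorem gives the first two assertions.

For $c=1$ and small real data, the solution is real by uniqueness, $\phi>0$ by continuity, and $\psi\ge0$ by the maximum principle. As $\phi_x,\psi_x\in L^\infty_tL^2_x\cap L^2_tL^\infty_x$, the functions $v=-2\log\phi$ and $\rho=\phi\psi$ belong to $Y$.
\end{proof}

This solution defines $\Lambda_\cG$. We write $\Lambda_{\cG_1}=\Lambda_{\cG_2}$ if the two maps agree for all sufficiently small real $f,g\in H_0^1(0,T)$ with $g\ge0$.

\begin{prop}\label{prop:cover}
If $\cG$ covers $\bar\cG$, then $\Lambda_\cG=\Lambda_{\bar\cG}$.
\end{prop}

\begin{proof}
We have $\partial_p(U\circ\pi)=m_p\,\partial_{\pi(p)}U$ at junctions and $\partial_o(U\circ\pi)=\partial_{\bar o}U$. So solutions on $\bar G$, including the base solution, pull back to solutions on $G$ with the same outflow. The uniqueness in Theorem \ref{thm:wp} finishes the proof.
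\end{proof}

Without interaction much more is invisible. The next statement is a consequence of Richards' synthesis of transmission lines \cite{Ric}.

\begin{prop}\label{prop:linear}
Suppose that $K=0$ and that the lengths of $G$ are commensurable. There is a game with zero cost and the same map $\Lambda$ whose network is a path, with the gate at one end.
\end{prop}

\begin{proof}
For $K=0$, both $\psi$ and $\phi-1$ solve heat equations driven from the gate. By the Laplace transform, $\Lambda$ depends only on the function $Z=-\partial_o\omega_k/k$. Subdivide $G$ so that it is bipartite and all edges have the same length $\ell$. At each junction, $\omega_k\cosh k\ell$ is then the weighted mean of the values of $\omega_k$ at the neighbours. Hence the values at the neighbours of $o$ are odd rational functions of $\cosh k\ell$, and $Z$ is a real odd rational function of $s=\tanh k\ell$. Green's formula gives $Z=k^{-1}\|\omega_k'\|^2+k\|\omega_k\|^2$, so $\Re Z>0$ for $\Re s>0$.

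For such a function and $w=Z(1)$, Richards' theorem states that $Z_1=w(Z-ws)/(w-sZ)$ is identically $0$, identically $\infty$, or a function of the same kind and of lower degree. Now $Z=w(Z_1+ws)/(w+sZ_1)$ is the response of a road of length $\ell$ and width $w$ that leads into a network with response $Z_1$. The values $0$ and $\infty$ correspond to a dead end and an exit. Induction on the degree gives the path.
\end{proof}

For $K\in\mathcal A$, the derivative of $\Lambda$ at $(0,0)$ is the same as for $K=0$. When the lengths are commensurable, it therefore cannot detect a single cycle.

\section{High order linearization}\label{sec:lin}

From now on, $\cG_1$ and $\cG_2$ are two games with $\Lambda_{\cG_1}=\Lambda_{\cG_2}$. We work on the disjoint union $\bG=G_1\sqcup G_2$, which has two gates. The objects $K,L,L_0,\omega_k$ are defined on each component. We use the bilinear form
\[
[U,V]=\int_{G_1}UV\,d\mu-\int_{G_2}UV\,d\mu .
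\]
Unmarked norms are $L^2$ norms, and $P_\lambda$ is the orthogonal projection onto $\ker(L-\lambda)$.

Let $d$ be the distance to the gate on each component. Let $0=d_0<d_1<\cdots$ be the finitely many values of $d$ at vertices and at local maxima. We subdivide $\bG$ at all points where $d$ takes one of these values. Then $d$ maps each edge isometrically onto some $[d_i,d_{i+1}]$, and we say that the edge has \emph{level} $i$. On it we use the coordinate $x=d-d_i\in[0,\ell_e]$.

\subsection{Linearization in the frequency domain}

For $z\notin\spec L$ put $R(z)=(L-z)^{-1}$. Let $E(z)\in\mathcal D$ solve $-E''+qE=zE$, with $E=1$ at the gates and $E=0$ at the exits. Uniqueness and Green's formula give, on each component,
\begin{equation}\label{green}
E(z)=E(z')+(z-z')R(z)E(z'),\qquad \partial_oR(z)S=\int E(z)S\,d\mu .
\end{equation}

A \emph{mode} is a triple $(\ep_a,z_a,u_a)$ of one of two kinds.
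\begin{itemize}
\item A \emph{gate mode} has $\ep_a=\pm1$, $z_a\notin\spec L$ and $u_a=E(z_a)$.
\item An \emph{eigenmode} has $\ep_a=1$, $z_a\in\spec L$ and $u_a\in\ker(L-z_a)$.
\end{itemize}
It represents the forward or backward solution $e^{-\ep_az_at}u_a$. For a finite indexed family $B$ of modes put $\ep_B=\sum_{a\in B}\ep_a$. We call $B$ a \emph{block} if $\ep_B=\pm1$, and then set
\[
z_B=\ep_B\sum_{a\in B}\ep_az_a .
\]
Put $u_{\{a\}}=u_a$. For blocks with $|B|\ge3$ define recursively
\begin{equation}\label{rec}
N_B=\sum_{r\ge1}\frac{(r+1)!}{2}K^{(r)}\sum_{\{B_1,\dots,B_{2r+1}\}}u_{B_1}\cdots u_{B_{2r+1}},\qquad u_B=-R(z_B)N_B .
\end{equation}
The inner sum runs over the unordered partitions of $B$ into $2r+1$ blocks. A block $A$ is \emph{regular} if $|A|\ge3$ and $z_B\notin\spec L$ for all blocks $B\subsetneq A$ other than single eigenmodes. In that case $N_A$ is defined.

\begin{lem}\label{lem:data}
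We have $[E(z),E(z')]=0$ for $z,z'\notin\spec L$. If $A$ is a regular block of gate modes and $z_A\notin\spec L$, then $[E(z_A),N_A]=0$.
\end{lem}

\begin{proof}
\emph{Step I. Reduction to $c=0$.}
By hypothesis, $J_1(1,\alpha,\beta)=J_2(1,\alpha,\beta)$ for small real $\alpha$ and small $\beta\ge0$. Every real $\beta\in H_0^1(0,T)$ is a difference of nonnegative elements, so holomorphy extends the equality to small complex data. For $c$ near $1$, the scaling $(\phi,\psi)\mapsto(\phi/c,c\psi)$ gives $J(c,\alpha,\beta)=J(1,\alpha/c,c\beta)$. By analytic continuation, $J_1=J_2$ also at $c=0$.

\emph{Step II. The mixed derivatives.}
Fix signs $(\ep_a)_{a\in C}$ with sum zero and functions $h_a\in C_c^\infty(0,T)$. In \eqref{HC} take
\[
c=0,\qquad\alpha=\sum_{\ep_a=-1}s_ah_a,\qquad\beta=\sum_{\ep_a=1}s_ah_a .
\]
For $B\subset C$, differentiate once in each $s_a$, $a\in B$, at $s=0$. By induction on $|B|$, the derivative of $\psi$ vanishes unless $\ep_B=1$, and that of $\phi$ vanishes unless $\ep_B=-1$. For a block $B$ let $U_B$ be the surviving derivative. The Leibniz rule gives
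\begin{equation}\label{UB}
(\ep_B\partial_t-\partial_x^2+q)U_B=-\sum_{r\ge1}\frac{(r+1)!}2K^{(r)}\sum_{\{B_1,\dots,B_{2r+1}\}} U_{B_1}\cdots U_{B_{2r+1}} .
\end{equation}
The gate value of $U_B$ is $h_a$ if $B=\{a\}$, and is zero otherwise.

Let $\sigma=4(1+\|q\|_\infty)$ and $z_a=-\sigma+i\tau_a$. Write $h_a(t)=\int_\R e^{-\ep_az_at}\hat h_a(\tau_a)\,d\tau_a$, with $\hat h_a$ in the Schwartz class. Every block has $\Re z_B=-\sigma$, so the functions $u_B$ built from these gate modes grow at most polynomially in $\mathcal D$. We claim that
\[
U_B(t)=\int e^{-\ep_Bz_Bt}\,u_B\prod_{a\in B}\hat h_a\,d\tau_a .
\]
The integrals solve \eqref{UB} for all $t\in\R$, have the right boundary values, and are $O(e^{\ep_B\sigma t})$. Let $\ep_B=1$. By induction, the source and the boundary value vanish for $t\le0$. Since $\sigma>\|q\|_\infty$, an energy estimate started at $t\to-\infty$ shows that the integral vanishes for $t\le0$. For $\ep_B=-1$ it vanishes for $t\ge T$ in the same way. Uniqueness for the linear problems proves the claim.

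The derivative of $J$ in all the $s_a$, $a\in C$, is therefore
\begin{equation}\label{flux}
\int e^{-t\sum\ep_az_a}\,j(z)\prod_{a\in C}\hat h_a\,d\tau_a,\qquad j(z)=-\sum_{a\in C}\ep_a\,\partial_ou_{C\setminus\{a\}} .
\end{equation}

\emph{Step III. Removal of the time restriction.}
Let $j_1,j_2$ belong to the two games. Take $h_a\in C_c^\infty(0,\infty)$ and $t>0$. For large $\vartheta>0$, Step II applies to the inputs $h_a(\vartheta\,\cdot)$ at time $t/\vartheta$, with $\vartheta z_a$ in place of $z_a$. It gives
\[
\int e^{-t\sum\ep_az_a}\,(j_1-j_2)(\vartheta z)\prod_{a\in C}\hat h_a\,d\tau_a=0 .
\]
In the region $|\vartheta|>1/2$, $|\arg\vartheta|<\pi/4$, every $\vartheta z_B$ has distance at least $1$ from $\spec L$. The left side is holomorphic there, so it vanishes at $\vartheta=1$. After a translation in time we get $\int(j_1-j_2)\prod\hat h_a\,d\tau_a=0$ for all $h_a\in C_c^\infty(\R)$. Hence $j_1=j_2$ when all $\Re z_a=-\sigma$.

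\emph{Step IV. Separation of the terms.}
For $|C|=2$, \eqref{green} gives $j=(z-z')\int E(z)E(z')\,d\mu$. This yields the first identity when $\Re z=\Re z'=-\sigma$.

For the second identity take $C=A\cup\{b\}$ with $\ep_b=-\ep_A$. By \eqref{green} and \eqref{flux},
\[
\sum_{a\in C}\ep_a\big[E(z_{C\setminus\{a\}}),N_{C\setminus\{a\}}\big]=0 .
\]
Let $\tau_b\to\infty$. The formula $E(z)=(L+\sigma)R(z)E(-\sigma)$ and the spectral theorem show that $\|E(z)\|\to0$ as $|z|\to\infty$ on the line $\Re z=-\sigma$. Each $N_{C\setminus\{a\}}$ stays bounded in $L^2$, because at most one factor of each product in \eqref{rec} depends on $z_b$. So the terms with $a\ne b$ tend to zero, and $[E(z_A),N_A]=0$.

Both identities extend by analytic continuation, since the complement of a locally finite union of complex hyperplanes is connected.
\end{proof}

\subsection{The space of residues}

For $\lambda\in\spec L$, let $W_\lambda$ be spanned by the vectors
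\begin{itemize}
\item $P_\lambda E(z)$, with $z\notin\spec L$, and
\item $P_\lambda N_A$, with $A$ a regular block of gate modes, $\ep_A=1$ and $z_A=\lambda$.
\end{itemize}
Let $W\subset L^2(\bG)$ be the closed span of all the $W_\lambda$. It reduces $L$, contains every $E(z)$, and is invariant under complex conjugation.

The generators are residues. Indeed, let $A(s)$ be obtained from such a block $A$ by adding $s$ to one $z_a$ with $\ep_a=1$. As $s\to0$,
\begin{equation}\label{res}
sE(\lambda+s)\to(z-\lambda)P_\lambda E(z),\qquad s\,u_{A(s)}\to-P_\lambda N_A\qquad\text{in }\mathcal D .
\end{equation}

\begin{lem}\label{lem:subst}
\begin{itemize}
\item[(a)] $[U,E(z)]=0$ for all $U\in W$ and $z\notin\spec L$.
\item[(b)] Let $A$ be a regular block with $\ep_A=1$ and $z_A=\lambda\in\spec L$. Suppose that $A$ contains a gate mode and that $u_a\in W$ for each of its eigenmodes. Then $P_\lambda N_A\in W$.
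\end{itemize}
\end{lem}

\begin{proof}
(a) Lemma \ref{lem:data} gives $[E(\lambda+s),E(z')]=0$ and $[E(\lambda+s),N_{A(s)}]=0$. Multiply by $s$, let $s\to0$, and use $[P_\lambda U,V]=[U,P_\lambda V]$. This proves the assertion for all generators.

(b) We use induction on the number of eigenmodes. If there are none, the assertion is the definition of $W_\lambda$. Let $a$ be an eigenmode. Since $N_A$ is linear in $u_a$, we may assume by \eqref{res} that $u_a=\lim_{s\to0}s\,u_{C(s)}$. Here $C(s)$ is a block of gate modes, possibly a single one, with $\ep_C=1$ and $z_{C(s)}=z_a+s$. Form $A'(s)$ by replacing $a$ with $C(s)$ and shifting the frequency of one gate mode of $A$ so that $z_{A'(s)}=\lambda$.

Suppose that a block $B\subset A'$ contains some but not all elements of $C$. Then $z_B$ is a nonconstant affine function of the frequencies of $C$ on the hyperplane $z_C=z_a$. For a dense set of points of this hyperplane, all such $z_B$ lie outside $\spec L$ at $s=0$. We may assume that our point is one of them, because $u_a$ depends continuously on it and $W$ is closed. Every other block $B\neq C$ corresponds to a block of $A$ different from $\{a\}$. Hence $A'(s)$ is regular for small $s\ne0$, and $P_\lambda N_{A'(s)}\in W$ by the induction hypothesis.

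As $s\to0$, the function $u_B$ has a finite limit if $B\not\supset C$. If $B\supset C$, the partitions of $B$ that keep $C$ inside one part correspond to the partitions of the block obtained by contracting $C$ to $a$. The other partitions contribute bounded terms to \eqref{rec}. Induction on $|B|$ gives $sN_{A'(s)}\to N_A$, and therefore $P_\lambda N_A\in W$.
\end{proof}

\subsection{Two auxiliary spectral lemmas}

On pairs $F=(F_+,F_-)\in L^2(\bG;\C^2)$ consider
\[
\cT F=(-iF_+',\,iF_-').
\]
Its domain consists of the edgewise $H^1$ pairs such that $F_++F_-\in H_0^1$ and the flow $w_e(F_+-F_-)$ along the oriented edges is conserved at each junction. In the variables $F_+\pm F_-$, the operator is off-diagonal, and its entries are $-i\partial_x$ on $H_0^1$ and the adjoint of that operator. So $\cT$ is self-adjoint with compact resolvent, and $\cT^2(U,U)=(L_0U,L_0U)$. We write $\Pi_\theta$ for its eigenprojections.

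For $\kappa\notin\spec\cT$, let $\sE_\kappa$ solve $(-iF_+',iF_-')=\kappa F$ with the same vertex conditions, except that $F_++F_-=1$ at the gates. It is holomorphic in $\kappa$. Exchanging the components turns $\cT$ into $-\cT$ and $\sE_\kappa$ into $\sE_{-\kappa}$. In particular,
\begin{equation}\label{even}
\sE_{ik}+\sE_{-ik}=(\omega_k,\omega_k)\qquad(k>0).
\end{equation}
Pairs are multiplied componentwise. For real $\xi$ put
\[
I_\xi F=e^{i\xi x}F_++e^{-i\xi x}F_-,\qquad I_\xi^*U=(e^{-i\xi x}U,\,e^{i\xi x}U).
\]

A \emph{return sequence} is a sequence $\xi_n\to+\infty$ with $e^{i\xi_n\ell_e}\to1$ for every edge $e$. By almost periodicity, for each $\delta>0$ there is $l(\delta)$ such that every interval of length $l(\delta)$ contains a point $\eta$ with $\max_e|e^{i\eta\ell_e}-1|<\delta$. So return sequences exist. Letting $\delta\to0$ slowly, we also find, for each return sequence and each $y\in\R$, real numbers $\eta_n$ with
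\begin{equation}\label{detune}
\eta_n=y\sqrt{2\xi_n}+o(\sqrt{\xi_n}),\qquad e^{i\eta_n\ell_e}\to1\quad\text{for every }e .
\end{equation}
We omit the index $n$ and take all limits along the sequence.

\begin{lem}\label{lem:HF}
Let $\xi$ be a return sequence.
\begin{itemize}
\item[(a)] Let $z=\xi^2+2\xi\kappa+o(\xi)$ with $\kappa\in\C\setminus\spec\cT$. Then eventually $z\notin\spec L$, and
\[
\|R(z)\|_{L^2\to L^\infty}=O(\xi^{-1}),\qquad\|E(z)-I_\xi\sE_\kappa\|_\infty\to0 .
\]
\item[(b)] Let $\theta\in\spec\cT$ and $0<\delta<\dist(\theta,\spec\cT\setminus\{\theta\})$. Let $Q$ be the spectral projection of $L$ for the window $|\lambda-\xi^2-2\xi\theta|<2\xi\delta$. The eigenvalues in this window are $\xi^2+2\xi\theta+o(\xi)$. The rank of $Q$ and $\|Q\|_{L^2\to L^\infty}$ are bounded. If $S$ is a bounded sequence in $L^2$ and $I_\xi^*S\rightharpoonup F$, then $\|QS-I_\xi\Pi_\theta F\|_\infty\to0$.
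\item[(c)] If $z=O(\xi^2)$ and $|\Im z|\ge c\xi$ for some $c>0$, then $\|R(z)\|_{L^2\to L^\infty}=O(\xi^{-1/2})$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Suppose that $U\in\mathcal D$ solves $-U''+(q-z)U=2\xi S$. Define $\vec U=(U_+,U_-)$ by $U_\pm=\frac12e^{\mp i\xi x}\big(U\pm U'/(i\xi)\big)$. Then $U=I_\xi\vec U$, and
\[
(-iU_+',\,iU_-')=I_\xi^*\Big(S+\frac{z-\xi^2-q}{2\xi}\,I_\xi\vec U\Big).
\]
If $\vec U$ and $S$ are bounded in $L^2$, then $\vec U$ is bounded in $H^1$ on each edge. Along a subsequence, $\vec U$ converges uniformly and $I_\xi^*S$ converges weakly to some $F$. By the Riemann--Lebesgue lemma, the limit of $\vec U$ solves $(-iU_+',iU_-')=\kappa\vec U+F$. Since $e^{i\xi x}\to1$ at both ends of each edge, it satisfies the junction conditions of $\cT$. At gates and exits, the sum of its components is the limit of $U$.

It follows that eventually $\|\vec U\|\le C\|S\|$ for all $U$ in the domain of $L$. Otherwise normalization would produce a nonzero element of $\ker(\cT-\kappa)$. Together with the $H^1$ bound, this proves the resolvent estimate. Uniqueness of the limit also gives
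\begin{equation}\label{reslim}
\big\|2\xi R(z)S-I_\xi(\cT-\kappa)^{-1}F\big\|_\infty\to0\qquad\text{whenever }I_\xi^*S\rightharpoonup F .
\end{equation}
For $U=E(z)$, the same normalization shows that $\vec U$ is bounded, and its limit must be $\sE_\kappa$.

(b) Part (a), applied to subsequences, locates the eigenvalues. It also makes the resolvent bound uniform on the contour in
\[
Q=-\frac1{2\pi i}\oint_{|\kappa-\theta|=\delta}2\xi R(\xi^2+2\xi\kappa)\,d\kappa .
\]
Thus $\|Q\|_{L^2\to L^\infty}\le C$, which implies $\operatorname{rank}Q\le C^2\mu(\bG)$. Integrating \eqref{reslim} gives the last assertion.

(c) For $U=R(z)S$ we have $\|U\|\le\|S\|/(c\xi)$, and the energy identity gives $\|U'\|\le C\|S\|$. Now use $\|U\|_\infty^2\le C\|U\|\,\|U\|_{H^1}$.
\end{proof}

Let $n_i$ be the number of edges of level $i$. We regard a function on these edges as a $\C^{n_i}$-valued function of $s\in(d_i,d_{i+1})$. For a closed subspace $X\subset L^2(\bG)$, consider the bounded functions whose multiplication operators commute with the orthogonal projection onto $X$. They form a weak-$*$ closed, self-adjoint, unital algebra. They are therefore the bounded measurable functions of a $\sigma$-algebra $\mathcal F_X$ containing the null sets. A real bounded $b$ is $\mathcal F_X$-measurable exactly when $bX\subset X$.

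\begin{lem}\label{lem:flat}
Suppose that $X$ reduces $L$. Let $(b_r)$ be countably many real bounded functions whose common zero set is null, and suppose that $b_r\omega_kX\subset X$ for all $r$ and all $k\ge1$. Then there are subspaces $X_i\subset\C^{n_i}$ such that
\[
X=\{U\in L^2(\bG):\ U(s)\in X_i\text{ for a.e. }s\in(d_i,d_{i+1}),\text{ for each }i\},
\]
and $qX\subset X$. The same holds with $L_0$ and $0$ in place of $L$ and $q$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{var}
-k^{-1}\log\omega_k\to d\qquad\text{away from the exits, as }k\to\infty .
\end{equation}
Let $p$ be a junction and let $p_e$ be the other end of an edge $e\ni p$. The junction condition reads
\[
\omega_k(p)\sum_{e\ni p}w_e\coth k\ell_e=\sum_{e\ni p}\frac{w_e\,\omega_k(p_e)}{\sinh k\ell_e}.
\]
So $\omega_k(p)$ is comparable to $\max_ee^{-k\ell_e}\omega_k(p_e)$, uniformly in $k\ge1$. Following a shortest path to the gate gives $\omega_k(p)\ge ce^{-kd(p)}$. If we follow maximizing neighbours instead, the values increase strictly for large $k$. This path has no repeated vertex and ends at the gate, which gives $\omega_k(p)\le Ce^{-kd(p)}$. Solving the equation on each edge now yields \eqref{var}.

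The set $\{b_r\neq0\}$ belongs to $\mathcal F_X$, and on it $\omega_k/\omega=(b_r\omega_k)/(b_r\omega)$. Hence $\omega_k/\omega$ is $\mathcal F_X$-measurable. By \eqref{var}, so is $d$. The projection onto $X$ thus commutes with every bounded function of $d$. It therefore acts on each level as multiplication by a matrix $P(s)$.

The projection preserves the domain of $L$, so $P\in H^2_{\rm loc}$. Apply the commutation with $L$ to $\chi(s)\zeta$, where $\chi\in C_c^\infty(d_i,d_{i+1})$ and $\zeta\in\C^{n_i}$. With $q$ regarded as a diagonal matrix, we get
\[
\chi P''+2\chi'P'=\chi\,(qP-Pq).
\]
Choose $\chi=1$ and then $\chi=s$ on a subinterval. This gives $P'=0$ and $qP=Pq$.
\end{proof}

\section{Simultaneous recovery of the network and the congestion cost}\label{sec:A}

\begin{thm}\label{thm:A}
Let $T>0$, and let $\cG_1,\cG_2$ be games on arbitrary networks with interacting running costs. If $\Lambda_{\cG_1}=\Lambda_{\cG_2}$, then the two games obtained by replacing $K_j$ with $K_j-K_j^{(0)}$ cover a common game.
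\end{thm}

\begin{proof}
\emph{Step I. The high frequency limit of $W$.}
Define the closed subspaces
\begin{align*}
\cM&=\{F\in L^2(\bG;\C^2):\ \dist(I_\xi F,W)\to0\text{ along every return sequence}\},\\
\cV&=\{U\in L^2(\bG):\ (U,U)\in\cM\}.
\end{align*}
Lemma \ref{lem:HF}(a) shows that $\sE_\kappa\in\cM$ for $\kappa\notin\spec\cT$.

Let $F\in\cM$, and choose $S\in W$ with $\|S-I_\xi F\|\to0$. Then $I_\xi^*S\rightharpoonup F$, and Lemma \ref{lem:HF}(b) gives
\begin{equation}\label{approx}
QS\in W,\qquad\|QS-I_\xi\Pi_\theta F\|_\infty\to0 .
\end{equation}
So $\cM$ reduces $\cT$, and $\cV$ reduces $L_0$. By \eqref{even}, $\cV$ contains all $\omega_k$ with $k>0$. It is invariant under conjugation, because $I_\xi(U,U)=2U\cos\xi x$.

For $U\in\cV$, Lemma \ref{lem:subst}(a) gives $[I_\xi(U,U),E(\xi^2+2i\xi)]\to0$. By Lemma \ref{lem:HF}(a) and the Riemann--Lebesgue lemma, this says that
\begin{equation}\label{balance}
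[U,\omega]=0\qquad\text{for all }U\in\cV .
\end{equation}

\medskip
\emph{Step II. Products.}
Let $r\ge1$, and let $F_1,F_2\in\cM$ be eigenfunctions of $\cT$ with eigenvalues $\theta_1,\theta_2$. We claim that
\begin{equation}\label{prod}
K^{(r)}F_1F_2\,\sE_{\kappa_3}\cdots\sE_{\kappa_{2r+1}}\in\cM\qquad\text{for all }\kappa_3,\dots,\kappa_{2r+1}\in\C\setminus\spec\cT .
\end{equation}
Fix $\theta_0\in\spec\cT$. Let $A=\{1,\dots,2r+1\}$, with $\ep_a=1$ for $a\le r+1$ and $\ep_a=-1$ otherwise. Given real numbers $y_a,\kappa_a$, define for each block $B\subset A$
\[
y_B=\ep_B\sum_{a\in B}\ep_ay_a,\qquad\kappa_B=\ep_B\sum_{a\in B}\ep_a(\kappa_a+y_a^2)-y_B^2 .
\]
Impose the constraints
\begin{equation}\label{constr}
\kappa_1=\theta_1,\qquad\kappa_2=\theta_2,\qquad y_A=0,\qquad\kappa_A=\theta_0 .
\end{equation}
They leave $y_1,\dots,y_{2r}$ and $\kappa_3,\dots,\kappa_{2r}$ free, and determine $y_{2r+1}$ and $\kappa_{2r+1}$.

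For every block $B\ne A,\{1\},\{2\}$, the function $\kappa_B$ is a nonconstant polynomial in the free parameters. If $2r+1\notin B$, then either $\kappa_B$ is itself a free parameter, or $|B|\ge3$ and $y_B^2$ contributes a mixed term $y_ay_b$. If $2r+1\in B$, use \eqref{constr} to replace the sums over $B$ by sums over $A\setminus B$. This set has at least two elements, so again there is a mixed term.

Consequently, on an open dense set of parameters,
\begin{equation}\label{generic}
\kappa_B\notin\spec\cT\ \ \text{for blocks }B\ne A,\{1\},\{2\},\qquad\sum_{a\in B}\ep_ay_a\ne0\ \ \text{for }\emptyset\ne B\subsetneq A .
\end{equation}
Since $\kappa_{2r+1}$ depends nontrivially on $y$, the corresponding vectors $(\kappa_3,\dots,\kappa_{2r+1})$ include a nonempty open subset of $\R^{2r-1}$.

Fix such parameters and any return sequence $\xi$. For $a\le2r$ choose $\eta_a$ as in \eqref{detune} with $y=y_a$. Define $\eta_{2r+1}$ by $\sum_{a\in A}\ep_a\eta_a=0$. For each block put
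\[
\eta_B=\ep_B\sum_{a\in B}\ep_a\eta_a,\qquad\xi_B=\xi+\eta_B .
\]
Then $\eta_B$ satisfies \eqref{detune} with $y=y_B$, and $\xi_B$ is a return sequence. We write $\xi_a=\xi_{\{a\}}$ and $\xi_0=\xi$.

For $j=0,1,2$, let $Q_j$ be the projection of Lemma \ref{lem:HF}(b) for $\xi_j$ and $\theta_j$. By \eqref{approx}, for $j=1,2$ there are $\Phi_j\in W\cap\operatorname{ran}Q_j$ with $\|\Phi_j-I_{\xi_j}F_j\|_\infty\to0$. Take any eigenvalues $\lambda_0,\lambda_1,\lambda_2$ in the three windows, and attach modes to $A$ as follows.
\begin{itemize}
\item For $a=1,2$, take the eigenmode $(1,\lambda_a,P_{\lambda_a}\Phi_a)$.
\item For $3\le a\le2r$, take the gate mode with $z_a=\xi^2+2\xi(\eta_a+y_a^2+\kappa_a)$.
\item For $a=2r+1$, take the gate mode whose frequency makes $z_A=\lambda_0$.
\end{itemize}
By Lemma \ref{lem:HF}(b) and \eqref{constr}, we have $z_a=\xi^2+2\xi(\eta_a+y_a^2+\kappa_a)+o(\xi)$ for every $a\in A$. Summing over a block and using $\eta_B^2=2\xi y_B^2+o(\xi)$, we get
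\[
z_B=\xi^2+2\xi(\eta_B+y_B^2+\kappa_B)+o(\xi)=\xi_B^2+2\xi_B\kappa_B+o(\xi_B).
\]
By \eqref{generic} and Lemma \ref{lem:HF}, the gate modes are eventually well defined and $A$ is eventually regular. Moreover, all $u_a$ are uniformly bounded, and $\|u_B\|_\infty=O(\xi^{-1})$ for the blocks with $3\le|B|<|A|$. Only the partition into single modes survives in \eqref{rec}. Thus, in $L^\infty$,
\[
N_A=\frac{(r+1)!}2K^{(r)}(P_{\lambda_1}\Phi_1)(P_{\lambda_2}\Phi_2)\prod_{a\ge3}I_{\xi_a}\sE_{\kappa_a}+o(1).
\]
Lemma \ref{lem:subst}(b) gives $P_{\lambda_0}N_A\in W$. The number of triples $(\lambda_0,\lambda_1,\lambda_2)$ is bounded. Summing over them yields
\[
\dist(Q_0S,W)\to0,\qquad\text{where}\quad S=K^{(r)}(I_{\xi_1}F_1)(I_{\xi_2}F_2)\prod_{a\ge3}I_{\xi_a}\sE_{\kappa_a}.
\]

Expand $S$ into terms with phases $\exp(ix\sum_a\varsigma_a\xi_a)$, where $\varsigma_a=\pm1$. With $B=\{a:\varsigma_a\ne\ep_a\}$, we have
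\[
\sum_{a\in A}\varsigma_a\xi_a-\xi=-2\sum_{a\in B}\ep_a\xi_a .
\]
If $B\ne\emptyset$, the modulus of the right side tends to infinity. It has order $\xi$ when $\ep_B\ne0$, and order $\sqrt\xi$ when $\ep_B=0$, by \eqref{generic}. So only $\varsigma=\ep$ contributes to the weak limit of $e^{-i\xi x}S$. Likewise, only $\varsigma=-\ep$ contributes to that of $e^{i\xi x}S$. Hence
\[
I_\xi^*S\rightharpoonup F:=K^{(r)}F_1F_2\prod_{a\ge3}\sE_{\ep_a\kappa_a}.
\]
Lemma \ref{lem:HF}(b) gives $\dist(I_\xi\Pi_{\theta_0}F,W)\to0$. The return sequence was arbitrary, so $\Pi_{\theta_0}F\in\cM$.

This holds on a nonempty open set of real $(\kappa_3,\dots,\kappa_{2r+1})$. By holomorphy it holds on the connected set $(\C\setminus\spec\cT)^{2r-1}$. Summation over $\theta_0$ proves \eqref{prod}.

\medskip
\emph{Step III. Equivalent edges.}
Put $b_r=K^{(r)}\omega^{2r-1}$ for $r\ge1$. If $U\in\cV$ is an eigenfunction of $L_0$, then $(U,U)$ is a sum of two eigenfunctions of $\cT$ that lie in $\cM$. Sum \eqref{prod} over $\kappa_a=\pm i$ and use \eqref{even}. For eigenfunctions $U,V\in\cV$ we obtain
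\begin{equation}\label{alg}
b_rUV\in\cV .
\end{equation}
These eigenfunctions are bounded and span a dense subspace of $\cV$. Passing to the limit first in $U$ and then in $V$ extends \eqref{alg} to all $U,V\in\cV$ with $U$ bounded.

Because the costs are interacting, the common zero set of the $b_r$ is null. So Lemma \ref{lem:flat} applies to $\cV$ and $L_0$, and gives subspaces $\cV_i\subset\C^{n_i}$. They are spanned by real vectors, and $\omega(s)\in\cV_i$ for $s\in(d_i,d_{i+1})$.

For bounded real $U\in\cV$, both $b_rU$ and $b_r\omega$ are $\mathcal F_\cV$-measurable by \eqref{alg}. Hence so is $U/\omega$. Take $U$ equal to a real vector $\zeta\in\cV_i$ on a compact subinterval of level $i$, and zero elsewhere. Then $U/\omega$ is bounded, so multiplication by it preserves $\cV$. It follows that
\[
\zeta\zeta'/\omega(s)\in\cV_i\qquad\text{for }\zeta,\zeta'\in\cV_i,\ s\in(d_i,d_{i+1}).
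\]
Fix one such $s$ and put $\gamma=\omega(s)$, a vector with positive entries. Then $\cV_i/\gamma$ is a unital subalgebra of $\C^{n_i}$. It therefore consists of the vectors that are constant on the classes of an equivalence relation $\sim$ on the edges of level $i$. The orthogonal projection $P$ onto $\cV$ is
\[
(PU)_e(s)=\gamma_e\,\frac{\sum_{e'\sim e}w_{e'}\gamma_{e'}U_{e'}(s)}{\sum_{e'\sim e}w_{e'}\gamma_{e'}^2}.
\]

\medskip
\emph{Step IV. The common quotient.}
Since $P$ commutes with $L_0$, it preserves the form domain $H_0^1$. Let $p'$ be a junction, and let $U\in H_0^1$ equal $1$ at $p'$ and $0$ at all other vertices. If $p$ is a vertex with $d(p)=d(p')$ and $e\ni p$, then
\begin{equation}\label{vertex}
(PU)(p)=\gamma_e\,\frac{\sum_{e'\sim e,\ e'\ni p'}w_{e'}\gamma_{e'}}{\sum_{e'\sim e}w_{e'}\gamma_{e'}^2}.
\end{equation}
The left side does not depend on $e$, and it vanishes if $p$ is an exit. Two facts follow.
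\begin{itemize}
\item[(1)] Corresponding ends of equivalent edges are both gates, both exits or both junctions.
\item[(2)] Let $p,p'$ be junctions with $d(p)=d(p')$. If one edge at $p$ is equivalent to an edge at $p'$, then every edge at $p$ is.
\end{itemize}
In the situation of (2) we write $p\sim p'$. This is an equivalence relation on the junctions.

We show by induction on the level that $e\sim e'$ implies $\gamma_e=\gamma_{e'}$. As $\omega\in\cV$, we have $\omega_e/\gamma_e=\omega_{e'}/\gamma_{e'}$. It therefore suffices to show that $\omega$ has the same positive value at the lower ends $p,p'$ of the two edges. At level $0$ these ends are gates. At level $i\ge1$ they are equivalent junctions. Some edge of level $i-1$ ends at $p$, and by (2) an equivalent edge ends at $p'$. The induction hypothesis gives $\omega(p)=\omega(p')>0$, as required. We may thus take $\gamma=1$, and
\begin{equation}\label{V}
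\cV=\{U\in L^2(\bG):\ U_e=U_{e'}\text{ whenever }e\sim e'\}.
\end{equation}

Define $\bar G$ as follows. Its edges are the classes of edges, and its junctions are the classes of junctions. It has one gate, and one exit for each class of edges that end in exits. Apply \eqref{balance} to the indicator function of a class $\bar e$. Since $\omega$ is the same positive function on all edges of the class,
\[
\sum_{e\in\bar e,\ e\subset G_1}w_e=\sum_{e\in\bar e,\ e\subset G_2}w_e .
\]
Let $\bar w_{\bar e}$ be this common value. It is positive, so each class meets both networks.

The natural maps $\pi_j:G_j\to\bar G$ now satisfy (i) and (ii) of Definition \ref{def:cover}. By (2), every edge at $\pi_j(p)$ is the class of an edge at $p$. Hence \eqref{vertex} with $p'=p$ gives (iii). Finally, \eqref{alg} gives $K^{(r)}\omega^{2r+1}\in\cV$. By \eqref{V}, each $K^{(r)}$ with $r\ge1$ is the pullback of a function on $\bar G$. This gives (iv) for the congestion parts.
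\end{proof}

\section{Simultaneous recovery of the network and the full running cost}\label{sec:B}

\subsection{The classification up to covering}

The cost $K^{(0)}$ of an empty road disappears in the high frequency limit. To recover it, we let four or more fast waves act on a fixed eigenfunction.

\begin{thm}\label{thm:B}
Let $T>0$, and let $\cG_1,\cG_2$ be games on arbitrary networks with $K_1,K_2\in\mathcal A\cup\mathcal B$. Then
\[
\Lambda_{\cG_1}=\Lambda_{\cG_2}\quad\text{if and only if}\quad\cG_1\text{ and }\cG_2\text{ cover a common game}.
\]
\end{thm}

\begin{proof}
Sufficiency is Proposition \ref{prop:cover}. Suppose that the maps agree. If both costs are in $\mathcal A$, Theorem \ref{thm:A} gives the conclusion. If one is in $\mathcal B$, then so is the other, again by Theorem \ref{thm:A}. We treat this case and keep the notation of the preceding proof.

\medskip
\emph{Step I. Multipliers of $W$.}
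We claim that
\begin{equation}\label{mult}
b_r\omega_kW\subset W\qquad\text{for }r\ge2,\ k\ge1 .
\end{equation}
Fix $\lambda,\lambda'\in\spec L$ and $\varphi\in W_{\lambda'}$. Let $C=\{1,\dots,2r\}$, with $\ep_a=1$ for $a\le r$ and $\ep_a=-1$ otherwise. Choose $y\in\R^{2r}$ and $\kappa\in\C^{2r}$ such that
\begin{gather}
\sum_{a\in C}\ep_ay_a=0,\qquad\sum_{a\in C}\ep_a(\kappa_a+y_a^2)=0,\label{c1}\\
\sum_{a\in B}\ep_ay_a\ne0,\qquad\Im\sum_{a\in B}\ep_a\kappa_a\ne0\qquad\text{for }\emptyset\ne B\subsetneq C .\label{c2}
\end{gather}
As $r\ge2$, the form $\sum\ep_ay_a^2$ is not identically zero on the hyperplane $\sum\ep_ay_a=0$; take $y=(1,-1,0,\dots,0)$. So the possible vectors $\kappa$ include a nonempty relatively open subset of the real hyperplane $\Im\sum\ep_a\kappa_a=0$.

Take a return sequence $\xi$. Choose $\eta_a$ as in \eqref{detune} with $y=y_a$ and $\sum\ep_a\eta_a=0$, and put $\xi_a=\xi+\eta_a$. Attach to $C$ the gate modes with frequencies $\xi^2+2\xi(\eta_a+y_a^2+\kappa_a)$, after adding $\lambda-\lambda'$ to the first of them. Let $A=C\cup\{0\}$, where $0$ is the eigenmode $(1,\lambda',\varphi)$. By \eqref{c1}, $\ep_A=1$ and $z_A=\lambda$.

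The set $C$ is not a block. So each block $B\ne A,\{0\}$ meets $C$ in a nonempty proper subset, and \eqref{c2} gives $|\Im z_B|\ge c\xi$. Hence $A$ is regular. By Lemma \ref{lem:HF}(a) and (c),
\[
N_A=\frac{(r+1)!}2K^{(r)}\varphi\prod_{a\in C}I_{\xi_a}\sE_{\kappa_a}+o(1).
\]
By \eqref{c2}, all phases in the product oscillate rapidly except those with signs $\varsigma=\pm\ep$, which are constant. The product therefore converges weakly to $H_++H_-$, where $H=\prod_{a\in C}\sE_{\ep_a\kappa_a}$. Lemma \ref{lem:subst}(b) gives
\[
P_\lambda\big(K^{(r)}\varphi\,(H_++H_-)\big)\in W .
\]
A holomorphic function on a connected open set that vanishes on an open piece of a real hyperplane vanishes identically. So the inclusion holds for all $\kappa\in(\C\setminus\spec\cT)^{2r}$.

Sum it over $\kappa_1=\pm ik$ and $\kappa_a=\pm i$ for $a\ge2$. By \eqref{even}, we get $P_\lambda(b_r\omega_k\varphi)\in W$. Since $\lambda,\lambda'$ and $\varphi$ were arbitrary, \eqref{mult} follows.

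\medskip
\emph{Step II. Identification of $K^{(0)}$.}
For costs in $\mathcal B$, the common zero set of the $b_r$ with $r\ge2$ is null. Lemma \ref{lem:flat}, applied to $W$ and $L$, gives $qW\subset W$. Multiplication by $q$ is bounded and commutes with $I_\xi$, so $q\cV\subset\cV$. In particular $q\omega\in\cV$. By \eqref{V}, $K^{(0)}=2q$ is the pullback of a function on $\bar G$. Thus $\pi_1$ and $\pi_2$ are coverings for the full costs.
\end{proof}

\subsection{Uniqueness up to isomorphism}

By Definition \ref{def:cover}(iii), a path from $\pi(x)$ to the gate lifts to a path from $x$ to the gate. So coverings preserve $d$. For the same reason, a covering under which each edge has only one preimage is an isomorphism.

A game is therefore reduced whenever no two disjoint segments are related by an isometry that preserves both $d$ and $K$. This holds on every network if, for example, $K^{(1)}$ is affine in $x$ on each edge and the slopes have distinct nonzero absolute values, however small.

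\begin{cor}\label{cor}
Let $K_1,K_2\in\mathcal A\cup\mathcal B$ and $\Lambda_{\cG_1}=\Lambda_{\cG_2}$. There is an isometry $G_1\to G_2$ that preserves the gate, the exits, the widths and the running cost in each of the following cases:
\begin{itemize}
\item[(i)] both games are reduced;
\item[(ii)] all widths in both networks equal $1$, and $\cG_1$ is reduced;
\item[(iii)] all widths in both networks equal $1$, and both networks are trees.
\end{itemize}
\end{cor}

\begin{proof}
Let $\pi_j:G_j\to\bar G$ be the coverings given by Theorem \ref{thm:B}. In case (i) both are isomorphisms. In case (ii) $\pi_1$ is an isomorphism, so $\bar w=1$. Each edge of $\bar G$ then has exactly one preimage under $\pi_2$, which is therefore an isomorphism too.

In case (iii), a junction $p$ of either tree has exactly one edge that leads towards the gate. Its image $\bar e_0$ is the only edge at $\pi_j(p)$ along which $d$ decreases, and $m_p=1/\bar w_{\bar e_0}$. The number of edges at $p$ that lie over any other edge $\bar e$ at $\pi_j(p)$ is thus $\bar w_{\bar e}/\bar w_{\bar e_0}$. At the gate the corresponding number is $\bar w_{\bar e}$. These numbers depend only on $\bar G$. We can therefore match the two trees level by level, by an isometry that intertwines $\pi_1$ and $\pi_2$.
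\end{proof}

\begin{rem}
The proofs use the convergence of the series for $K$ only near $\rho=0$. For such costs, the conclusions hold for all Taylor coefficients at $\rho=0$.
\end{rem}

\begin{rem}
For $r=1$, the constraints \eqref{c1} force $\kappa_1=\kappa_2$, and Step I of the proof of Theorem \ref{thm:B} does not apply. We leave open whether that theorem holds for all interacting costs, in particular for $V(x)+\rho$ with unknown $V$.
\end{rem}

\end{document}
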